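# Coded Aperture Ptychography: Critical Overlap and Exact Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convergence of the alternating projection (AP) and Douglas–Rachford (DR) algorithms in ptychography is governed by a spectral gap $1-\gamma^2$. For raster scans with one $m\times m$ random phase mask and $q$ shifts in each direction, the critical overlap for this gap is proved to be exactly 50%. Below 50% the gap is at most $\exp(-c(\ln m)^{1/3})$, although two common pixels suffice for uniqueness. At or above 50% it is of order $q^{-2}$, uniformly in $m$.

For the overlap ratios $1-1/p$ without oversampling, the gap is determined up to a factor $1+o(1)$ by one eigenvalue of an explicit overlap matrix. With 50% overlap and an object of constant modulus, $\gamma$ tends to $\cos(\pi/12)$ for $2\le q\le5$, a slow mode emerges at $q=6$, and $1-\gamma^2\sim\pi^2/(3q^2)$ for large $q$. Oversampling improves this constant by a factor of at most $3/2$.

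## 1. Introduction

In ptychography a localized illumination is scanned across a specimen and a diffraction pattern is recorded at each position. The lost phases are recoverable because adjacent illuminated areas overlap. Overlap costs time and radiation dose, so one wants to know how much of it is needed. The customary answer, 60% or more, is empirical [5].

For uniqueness very little is needed. Chen and Fannjiang [7] showed that, with a random mask and oversampled patterns, two common pixels of the object support suffice to join adjacent parts. They also showed that DR and AP converge locally at the rates $\gamma$ and $\gamma^2$, for a certain $\gamma<1$. For computation, however, they proposed a *minimalist scheme* with 50% overlap, and for it they proved $\gamma>1-C/q^2$.

This leaves a wide range between two pixels and half of the mask. Is there a mathematical sense in which 50% is minimal, and what is gained by going beyond it? The purpose of the present work is to answer both questions in terms of $\gamma$.

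We begin with the measurement scheme.

### 1.1. Raster scan

The object $f$ is a deterministic complex array on $\mathbb Z_n^2$, with the periodic boundary condition. The mask $\mu=e^{\mathrm i\phi}$ is defined on $\mathcal M^0=\{0,\dots,m-1\}^2$, and its phases are independent and uniform.

Let $n=q\tau\ge m$, where $\tau<m$ is the step size. The *windows* are $\mathcal M^t=\mathcal M^0+t$ for $t\in\tau\mathbb Z_q^2$, and the *overlap ratio* is $1-\tau/m$. The minimalist scheme has $\tau=m/2$. We write $g^t$ for the restriction of an array $g$ to $\mathcal M^t$.

The patterns are sampled on $\mathbb G=\mathbb Z_L^2$ with $L\ge m$. Put $N=L^2$, $\chi_w(k)=e^{-2\pi\mathrm i\,w\cdot k/L}$ and
$$\hat g^t(w)=N^{-1/2}\sum_{k\in\mathcal M^0}\mu(k)g(k+t)\chi_w(k),\qquad w\in\mathbb G. \tag{1}$$
The data are $|\hat f^t|$. The choice $L=2m-1$ gives the oversampled patterns of [7], and $L=m$ means no oversampling.

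We fix the overlap ratio and a constant $\kappa$, and let $m\to\infty$ with $L\le\kappa m$ and $q\le m^\kappa$. The scan cuts $\mathbb Z_n^2$ into square *blocks* $b$ of side $\gcd(m,\tau)$. We assume either bounded contrast,
$$1\le|f|\le\kappa, \tag{2}$$
or the following condition, which (2) implies with another constant:
$$0<\|f_b\|_\infty\le\kappa\|f_b\|/m\quad\text{for every block } b. \tag{3}$$

*With high probability* means with probability $1-O(m^{-K})$ for every $K$. Constants and $o(1)$ terms are uniform in $L$, $q$ and $f$. They may depend on fixed auxiliary parameters unless stated otherwise.

### 1.2. Spectral gap

Let
$$Q(g)=\sum_t\big\|\Im\big(\overline{\operatorname{sgn}\hat f^t}\odot\hat g^t\big)\big\|^2 ,$$
the squared first-order change of the data when $f$ moves in the direction $\mathrm ig$. With the columns of the measurement matrix normalized as in [7], the rate $\gamma$ is given by
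$$1-\gamma^2=\min\Big\{\frac{Q(g)}{\sum_t\|g^t\|^2}:\ g\ne0,\ \sum_t\langle f^t,g^t\rangle=0\Big\}. \tag{4}$$
The excluded directions $f$ and $\mathrm if$ are eigenvectors of this real quadratic form, with eigenvalues $0$ and $1$. Thus (4) is the second smallest eigenvalue. It also measures the local sensitivity to noise, whatever the algorithm.

### 1.3. Main contributions

Our first result is that the critical overlap ratio is 50% (Theorems 2.2 and 5.3). Under (2), with high probability,
$$1-\gamma^2\le e^{-c(\ln m)^{1/3}}\ \text{ if }\tau>\frac m2,\qquad \frac c{q^2}\le1-\gamma^2\le\frac C{q^2}\ \text{ if }\tau\le \frac m2 .$$

Half overlap is known to matter for *uniqueness* in the short-time Fourier transform [17] and in blind ptychography [9]. The threshold here is of a different kind, since with oversampling the solution is unique on both sides of it.

Our second result evaluates the gap. Let $\tau=m/p$ with an integer $p\ge2$, so that each pixel is illuminated $d=p^2$ times. The overlap matrix
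$$\Gamma_{st}=\frac{\sum_{x\in\mathcal M^s\cap\mathcal M^t}|f(x)|^2}{\|f^s\|\,\|f^t\|} \tag{5}$$
has largest eigenvalue $d$. In terms of its second eigenvalue, put
$$z_*=\max\big\{\lambda_2(\Gamma)-1,\sqrt{d-1}\big\},\qquad \mathcal G=\frac{(d-1-z_*)(z_*-1)}{2dz_*}. \tag{6}$$
Then $1-\gamma^2=(1+o(1))\mathcal G$ for $L=m$, and $\mathcal G$ is an asymptotic lower bound for every $L$ (Theorem 5.4). For large objects of constant modulus, no choice of $p$ and $L$ more than doubles the gap of the minimalist scheme (Corollary 5.5).

In comparison, [7] bounds the gap only from above. Later analyses [10, 11] express convergence rates through the same $\gamma$, and we know of no published quantitative lower bound on this gap. The stability results of [19] concern designed families of masks, while [14] gives worst-case obstructions to stability. For coded diffraction without scanning, the recent guarantees [6, 13] use logarithmically many independent masks, and the stability bound of [6] loses logarithmic factors. Here one mask is reused in every window, the number of data per pixel is bounded, and no logarithm is lost. The use of the overlap graph for phase synchronization goes back to [16].

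The proofs borrow several ideas. Theorem 2.2 is a rare-region argument of Lifshitz type. It uses a local form of the degeneracy of objects with a real Fourier transform, described in [3]. For the lower bound we write $Q$ as a sum of reflections, whose bulk spectrum ends at Kesten's value $2\sqrt{d-1}$ [15]. We use non-backtracking words as in [4], integration by parts to exclude outliers as in [12], and a count of isolated indices as in [8]. The transition in (6) is of the type discovered in [2].

Asymptotic freeness results for Fourier-type matrices, such as [1], do not suffice here. They give no control of extreme eigenvalues, and our Fourier multipliers are functions of the very mask that conjugates them.

## 2. Less than half overlap

First we recall three standard facts. Here $\|\cdot\|_\varrho$ is the $L^\varrho$ norm and $\zeta$ is a standard complex Gaussian vector.

**Proposition 2.1.**

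(a) *For a smooth function $F$ of the phases and $\varrho\ge2$, $\|F-\mathbb EF\|_\varrho\le C\sqrt\varrho\,\big\||\nabla F|\big\|_\varrho$.*

(b) *For real-linear functionals $l_i$ and a vector $h$,*
$$\mathbb P\big(|l_i(\zeta-h)|\le\eta\ \ \forall i\big)\ge e^{-\|h\|^2}\prod_i\mathbb P\big(|l_i(\zeta)|\le\eta\big).$$

(c) *If the third derivatives of $F$ in its $k$-th complex variable are bounded by $M_k$, then $|\mathbb EF(\mu)-\mathbb EF(\zeta)|\le C\sum_kM_k$.*

Part (a) follows from the Gaussian inequality in [18], since a uniform phase is a Lipschitz image of a Gaussian. Part (b) combines Šidák's inequality [20] with the Gaussian shift inequality for symmetric sets. Part (c) is Lindeberg's replacement bound.

**Theorem 2.2.** *Suppose that (2) holds and $\tau>m/2$. Then with high probability $1-\gamma^2\le\exp(-c(\ln m)^{1/3})$.*

*Proof.* Fix $t$. The square $t+\{m-\tau,\dots,\tau-1\}^2$ meets no window other than $\mathcal M^t$. It contains $t+k_0+[-\beta m,\beta m]^2$ for some pixel $k_0$ and a fixed $\beta\in(0,1)$. Put
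$$u(k)=f(k+t)/\|f^t\|,\qquad G(w)=\sum_k\mu(k)u(k)\chi_w(k-k_0).$$
Let $R=\lfloor c_0(\ln m)^{1/3}\rfloor$, $\eta=e^{-R}$ and $\Lambda=\{w:|w|_\infty\le R\}$. We first find a translate of $\Lambda$ on which $G$ is almost real.

Let $\mathcal S$ be the square with center $k_0$ and half side $\lfloor\beta m/(20R)\rfloor$. The function
$$G_*(w)=|\mathcal S|^{-1}\sum_{k\in\mathcal S}\chi_w(k-k_0)$$
is real and at least $1/2$ on $\Lambda$. It is what $G$ becomes when $\mu$ is replaced by $h=1_{\mathcal S}/(|\mathcal S|u)$, and $\|h\|^2\le CR^2$.

Let $\varphi:\mathbb C^\Lambda\to[0,1]$ be a product of smooth bumps. It equals $1$ if all real coordinates are within $\eta$ of those of $G_*$, and $0$ if one of them differs by more than $2\eta$. By Proposition 2.1(b) and (c),
$$\mathbb E\varphi(G|_\Lambda)\ge e^{-CR^2}(c\eta)^{2|\Lambda|}-C|\Lambda|^3\eta^{-3}m^{-1}\ge m^{-1/4}$$
when $c_0$ is small and $m$ is large.

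The field $G$ is stationary, so $Z=N^{-1}\sum_{w_0}\varphi(G(w_0+\cdot)|_\Lambda)$ has the same mean. The map $\mu\mapsto G$ has norm at most $C$ on $\ell^2$. Hence
$$|\nabla Z|\le C|\Lambda|\eta^{-1}N^{-1/2}=m^{-1+o(1)}.$$
By Proposition 2.1(a), $Z>0$ with high probability. Then $|\Im\operatorname{sgn}G|\le5\eta$ on some translate $w_0+\Lambda$.

Next we concentrate a perturbation on this translate. Put $j=\lfloor\beta R/\kappa\rfloor$, $s=\lfloor\beta m/j\rfloor$ and
$$\mathcal D(x)=\frac1{2s+1}\sum_{|l|\le s}e^{2\pi\mathrm i\,lx/L},\qquad H(w)=\mathcal D(w_1)^j\mathcal D(w_2)^j .$$
The function $H$ is real and $H(0)=1$. Since $|\mathcal D(x)|\le R/(2|x|)$ for $0<|x|\le L/2$, we have $\sum_{w\notin\Lambda}H(w)^2\le CR^24^{-j}$.

Because $js\le\beta m$, there is a $g$ supported in the singly illuminated square with $\hat g^t(w)=\chi_w(k_0)H(w-w_0)$. It satisfies
$$Q(g)\le25\eta^2\|H\|^2+CR^24^{-j}\le e^{-cR}\|g\|^2 .$$
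Doing this in two windows gives a real two-dimensional space on which the quotient in (4) is at most $e^{-cR}$. The min-max principle completes the proof. ∎

**Remark 2.3.** Only the law of each masked part of the object was used. The theorem therefore holds for any fixed phase mask, such as the Fresnel mask, if the object has independent uniform phases.

## 3. Sums of reflections

### 3.1. Regular covers

The following abstraction lets us treat oversampling and uneven illumination together. For $d\ge3$, a *$d$-cover* consists of a finite set $X$ of *sites* partitioned into blocks, windows $\mathcal M^t\subset X$ with bijective *charts* $k_t:\mathcal M^t\to\mathbb G$, and a function $f$ on $X$. We require:

- **(C1)** Every site lies in exactly $d$ windows, and there are at most $N^C$ windows.
- **(C2)** Every window is a union of at most $C$ blocks. On a block shared by windows $s\ne t$, the difference $k_s-k_t$ is a nonzero constant.
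- **(C3)** Every $f^t$ is nonzero, and $\|f_b\|_\infty\le CN^{-1/2}\|f_b\|$ for every block.

The mask now has independent uniform phases on all of $\mathbb G$, and $Q$ is defined through the charts. A scan with $\tau=m/p$ and $L=m$ is itself a $p^2$-cover. Other scans are lifted as follows.

**Proposition 3.1.** *Suppose that (3) holds and every pixel lies in at least $d$ windows. Then there are a $d$-cover, having $d$ copies of each window of the scan, and a linear lifting of arrays such that the lift of $g$ reads as $g^t$, padded with zeros, in each copy of $\mathcal M^t$. If every pixel lies in exactly $d$ windows, the sites outside the padding form $d$ disjoint copies of the scan.*

*Proof.* Take a copy $(t,i)$ of $\mathbb G$ for each $t$ and $1\le i\le d$. For a block lying in the windows $t_1,\dots,t_l$, form the list
$$(t_1,1),\dots,(t_l,1),(t_1,2),\dots,(t_l,d)$$
and cut it into consecutive groups of $d$. Identify the copies of the block within each group. Since $l\ge d$, a group involves distinct windows of the scan, which gives (C2).

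The padding consists of $[m,L)\times[0,L)$ and $[0,m)\times[m,L)$. Let $\varpi$ shift the first rectangle cyclically by one pixel in the second coordinate, and the second rectangle cyclically in the first coordinate. For each $t$ and each padding pixel $k$, identify the points $\varpi^ik$ of the copies $(t,i)$. These $d$ pixels are distinct, and the padding splits into boundedly many blocks on which every $\varpi^i$ is a translation. ∎

From now on we work with a $d$-cover. Put $D=d-1$. For $|\lambda|\ge2\sqrt D$, let $z(\lambda)$ be the root of $z+D/z=\lambda$ with $|z|\ge\sqrt D$.

### 3.2. Smoothed reflections

Let $\mathcal H=\ell^2(X)\otimes\mathbb C^4$. Let $P_t$ be the projection onto the subspace $\mathcal H_t$ of vectors supported in $\mathcal M^t$. The four components $\mathsf e_\alpha$ carry the signs $\sigma=(\sigma_\alpha)=(1,-1,1,-1)$. When a sign is used as an exponent, $x^{+}=x$ and $x^{-}=\bar x$.

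Writing vectors in the chart of $t$, define
$$u_t=\frac{f^t}{\|f^t\|},\qquad G_t(w)=\sum_k\mu(k)u_t(k)\chi_w(k),$$
$$(U_tv)(w,\alpha)=N^{-1/2}\sum_k\big(\mu(k)\chi_w(k)\big)^{\sigma_\alpha}v(k,\alpha).$$
Then $U_t^*U_t=P_t$ and $U_tU_t^*=1$. The law of $G_t(w)$ is rotation invariant and independent of $w$. Set
$$\Omega(G)=\begin{pmatrix}0&\operatorname{sgn}(G)^2\\ \overline{\operatorname{sgn}(G)}^2&0\end{pmatrix},\qquad K_t^0=U_t^*\big(\Omega\oplus(-\Omega)\big)(G_t)U_t,\qquad S^0=\sum_tK_t^0 .$$
Direct calculation gives
$$4Q(g)=\langle v,(d-S^0)v\rangle\quad\text{for }v=(g,\bar g,0,0). \tag{7}$$

The symbol $\Omega$ is singular at $G=0$. The last two components allow us to smooth it while keeping an exact reflection. Fix a small $r>0$, and put $\psi(G)=r^2/(r^2+|G|^2)$ and $\beta_t=\mathbb E\psi(G_t(w))$. The Gaussian value of this mean is $O(r^2\ln(1/r))$. So $\beta_t\le r$ for large $m$, by Proposition 2.1(c). Let
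$$T=\frac{\psi-\beta_t+(1-\psi)\Omega}{1+2r},\qquad \Theta_t(w)=\begin{pmatrix}T&\omega_w\sqrt{1-T^2}\\ \bar\omega_w\sqrt{1-T^2}&-T\end{pmatrix}\Bigg|_{G=G_t(w)} .$$
Here $\omega_w=\exp(\mathrm i\pi[w_1(w_1+L)+w_2(w_2+L)]/L)$ is a chirp, for which $|\sum_w\omega_w\chi_w(j)|=\sqrt N$ for all $j$. Define
$$K_t=U_t^*\Theta_tU_t,\qquad S=\sum_tK_t,\qquad K_t'=U_t^*\big(\psi(G_t)-\beta_t\big)U_t .$$
Then $K_t=K_t^*$, $K_t^2=P_t$ and $\mathbb ET=0$.

The entries of $T$ are rational in $(\Re G,\Im G)$ with denominator $r^2+|G|^2$, and $\|T\|\le(1+r)/(1+2r)<1$. Hence $T$ and $\sqrt{1-T^2}$ have bounded holomorphic extensions to a tube around $\mathbb R^2$. Their derivatives of order $i$ are therefore at most $C^{i+1}i!$.

We also have $\Omega\le\psi+(1-\psi)\Omega$ and $\|T-\Omega\|\le2\psi+3r$. It follows that
$$\Omega\le T+3r,\qquad\big\|\Theta_t-\Omega\oplus(-\Omega)\big\|\le C_0\big(\sqrt r+\psi/\sqrt r\big), \tag{8}$$
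with an absolute constant $C_0$.

Let $E$ be the span of the vectors $(f_b)^{\sigma_\alpha}\otimes\mathsf e_\alpha$ over all blocks and components. Let $E_t\subset E$ be the span of the four vectors $u_t^{\sigma_\alpha}\otimes\mathsf e_\alpha$. Denote the orthogonal projections onto these spaces by $P$ and $\pi_t$. Finally, let $B$ be the compression of $S$ to $E^\perp$.

### 3.3. Short words

Write $\partial_k=\partial/\partial\phi(k)$ and $\partial_I=\prod_{k\in I}\partial_k$. A smooth function $\theta$ of the phases is *good* if
$$\|\partial_I\theta\|_{\ln N}\le(\ln N)^{C(|I|+1)}N^{-1/2-|I|/4}\quad\text{for all }I\subset\mathbb G,\ |I|\le\ln N. \tag{9}$$
In particular, constants of size $O(N^{-1/2})$ are good.

A *site vector* is a standard basis vector of $\mathcal H$. A vector $\xi\in\mathcal H_t$ is *$j$-twisted* in the chart of $t$ if
$$\xi(k,\alpha)=h(k,\alpha)\big(\mu(k+j)/\mu(k)\big)^{\sigma_\alpha}$$
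with a deterministic $h=O(N^{-1/2})$. It is *flat* if $j=0$. It has *color* $t$ if it is a sum of boundedly many vectors of $\mathcal H_t$, each of which, in the chart of $t$, is either $j$-twisted with $j\ne0$ or of the form $\mu(k)^{-\sigma_\alpha}\theta(k,\alpha)$ with good $\theta(k,\alpha)$.

The operators $K_t$ and $K_t'$ are the *letters* of color $t$. A product of letters is a *reduced word* if neighboring colors differ. Put $\ell=\lceil(\ln\ln N)^2\rceil$. The next two propositions are proved in the appendix.

**Proposition 3.2.** *In the chart of $t$, a letter of color $t$ has entries $\mu(k)^{-\sigma_\alpha}\theta\,\mu(k')^{\sigma_{\alpha'}}$ with good $\theta$. It maps a $j$-twisted vector with $j\ne0$ to a vector of color $t$. It maps a flat vector to the sum of a vector of color $t$ and a bounded deterministic vector of $E_t$.*

**Proposition 3.3.** *Let $W$ be a reduced word of length at most $4\ell$. Each bound below fails with probability at most $\exp(-c(\ln N)^{3/2})$.*

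(a) *Let each of $\xi,\xi'$ be a site vector, a flat vector or a colored vector. Suppose that they are not both flat, and not both site vectors if $W$ is empty. Suppose also that neighboring colors differ in the sequence $\xi,W,\xi'$. Then $|\langle\xi,W\xi'\rangle|\le N^{-1/5}$.*

(b) *If $W$ is nonempty, its leftmost color is not $s$, and $j\ne0$, then for site vectors $e,e'$,*
$$|\langle U_sWe,\ \chi_\cdot(j)\,U_sWe'\rangle|\le N^{-1/5}.$$

We use at most $N^C$ instances of these bounds. Let $\mathcal E$ be the event that they all hold. Unless stated otherwise we work on $\mathcal E$. We write $A\approx A'$ if $\|A-A'\|\le C^\ell N^{-1/5}$, and note that $C^\ell=N^{o(1)}$.

## 4. Absence of outliers

We show that $B$ has no eigenvalue appreciably above $2\sqrt D$. Fix $\delta>0$. Let $\Pi$ be the spectral projection of $B$ for $\{|x|>2\sqrt D+\delta\}$, extended by zero on $E$. Call an operator *small* if its norm is at most $Ce^{-c\ell}$. This is less than any negative power of $\ln N$.

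### 4.1. Free families

Let $\Sigma:\bigoplus_t\mathcal H_t\to\mathcal H$ be the sum map, $\mathbf K=\bigoplus_tK_t$ and $\mathbf M=\Sigma^*\Sigma-1$. Since $\Sigma\Sigma^*=d$,
$$S=\Sigma\mathbf K\Sigma^*,\qquad\mathbf K^2=1,\qquad\Sigma\mathbf M=D\Sigma,\qquad\mathbf M^2=(d-2)\mathbf M+D. \tag{10}$$

A *family* $\xi$ consists of boundedly many vectors of bounded norm in each $\mathcal H_t$, regarded as the columns of a block diagonal matrix. Put $\Xi_j=\Sigma(\mathbf{KM})^j\xi$ for $j\ge0$, and $\Xi_{-1}=\Sigma\mathbf K\xi/D$. By (10),
$$S\,\Xi_j=\Xi_{j+1}+D\,\Xi_{j-1},\qquad j\ge0. \tag{11}$$
The family is *free* if
$$\xi^*\mathbf M(\mathbf{KM})^j\xi\approx0\quad\text{and}\quad P\,\Xi_j\approx0,\qquad0\le j\le2\ell. \tag{12}$$

The diagonal blocks of $\mathbf M$ vanish, so only reduced words occur in (12). Each row and column involves at most $C^\ell$ of them, and $E$ has an orthonormal basis of flat vectors. By Proposition 3.3(a) and the Schur test, the following families are free:

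- any family whose vectors in $\mathcal H_t$ have color $t$;
- $\mathbf K\xi$, if each vector of $\xi$ in $\mathcal H_t$ has a color $s\ne t$;
- $\mathbf e_k$ and $\mathbf{Ke}_k$, where $\mathbf e_k$ consists of the four site vectors at $k_t^{-1}(k)$ in each $\mathcal H_t$.

In the last case the sites $k_t^{-1}(k)$ are distinct by (C2), so $\mathbf e_k^*\mathbf M\mathbf e_k=0$. We put $V_k=\Sigma\mathbf e_k$ and $V_k'=\Sigma\mathbf{Ke}_k$.

**Proposition 4.1.** *If $\xi$ is free, then $\|\Pi\Sigma\xi\|\le D^{-1/2}\|\Pi\Sigma\mathbf K\xi\|+Ce^{-c\ell}$.*

*Proof.* Let $\eta_j=(\mathbf{KM})^j\xi$. By (10) and (12), $\eta_j^*\eta_j\approx D\,\eta_{j-1}^*\eta_{j-1}$ for $j\le\ell$. Hence $\|\Xi_j\|\le CD^{j/2}$.

On the range of $\Pi$ put $Z=z(B)$, so that $B=Z+DZ^{-1}$. Since $P\Xi_j\approx0$, we have $\Pi S\Xi_j\approx B\Pi\Xi_j$. By (11), the matrices
$$A_j=\Pi\Xi_j-DZ^{-1}\Pi\Xi_{j-1}$$
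satisfy $A_{j+1}\approx ZA_j$. Thus $A_0\approx Z^{-\ell}A_\ell$. This is small because $\|Z^{-1}\|\le1/z(2\sqrt D+\delta)<D^{-1/2}$. Finally $A_0=\Pi\Sigma\xi-Z^{-1}\Pi\Sigma\mathbf K\xi$. ∎

Let $\mathbf f$ be the family of the four unit vectors spanning each $E_t$. Proposition 3.2 gives
$$\mathbf{Kf}=\mathbf f\mathbf c+\mathbf b, \tag{13}$$
where $\mathbf c$ is block diagonal and the vectors of $\mathbf b$ in $\mathcal H_t$ have color $t$. Since $\mathbf f^*\mathbf b\approx0$, we have $\|\mathbf c\|\le1+o(1)$.

**Corollary 4.2.** *The operators $\Pi\Sigma\xi$ and $\Pi\Sigma\mathbf K\xi$ are small in each of the following cases:*

(i) $\xi=\mathbf e_k$;

(ii) $\xi=\mathbf f$;

(iii) *each vector of $\xi$ in $\mathcal H_t$ is $j$-twisted, with $j\ne0$, in the chart of some $s\ne t$.*

*Proof.* If $\xi$ and $\mathbf K\xi$ are both free, apply Proposition 4.1 to each and use $D>1$. This proves (i).

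For (iii), reassign each vector to its window $s$. This leaves the columns of $\Sigma\xi$ unchanged. The new family and its image under $\mathbf K$ are free by Proposition 3.2, so $\Pi\Sigma\xi$ is small. Now apply Proposition 4.1 to the free family $\mathbf K\xi$, with the original assignment.

For (ii), $\Pi\Sigma\mathbf f=0$. By (13), $\Pi\Sigma\mathbf b=\Pi\Sigma\mathbf{Kf}$ and $\Pi\Sigma\mathbf{Kb}=-\Pi\Sigma\mathbf{Kf}\mathbf c$. Apply Proposition 4.1 to $\mathbf b$. ∎

### 4.2. Integration by parts

**Theorem 4.3.** *For every fixed $\delta>0$, with high probability $B\le2\sqrt D+3\delta$.*

*Proof.* Let $J_{k,t}$ act as $\operatorname{diag}(\sigma)$ at the site $k_t^{-1}(k)$ and as zero elsewhere. Then $\partial_kU_t=\mathrm iU_tJ_{k,t}$. Hence $\partial_kS=X_k+Y_k$, where
$$X_k=\mathrm i\sum_t[K_t,J_{k,t}]=\mathrm i\big(V_k'\sigma V_k^*-V_k\sigma V_k'^*\big),\qquad Y_k=\sum_sY_{k,s},\quad Y_{k,s}=U_s^*(\partial_k\Theta_s)U_s .$$
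By the chain rule,
$$\partial_k\Theta_s(w)=\sum_\pm\Theta_{s,\pm}(w)\big(\mu(k)u_s(k)\chi_w(k)\big)^\pm, \tag{14}$$
with bounded matrices $\Theta_{s,\pm}(w)$ independent of $k$. So $\|Y_k\|\le CN^{-1/2}$. We also have
$$\sum_kV_kV_k^*=\sum_kV_k'V_k'^*=d,\qquad\sum_kV_k'V_k^*=S. \tag{15}$$

Let $\varrho=\lceil(\ln N)^{5/4}\rceil$ and $F(x)=\big((x-2\sqrt D-2\delta)_+/\delta\big)^\varrho$. By periodicity in the phases,
$$\Delta=\sum_k\partial_k\operatorname{Tr}\big(X_kF(B)\big)$$
has mean zero. In an orthonormal eigenbasis $(\lambda_i,v_i)$ of $B$,
$$\Delta=\sum_{i,k}F(\lambda_i)\langle v_i,(\partial_kX_k)v_i\rangle+\sum_{i,j,k}F[\lambda_i,\lambda_j]\langle v_i,(X_k+Y_k)v_j\rangle\langle v_j,X_kv_i\rangle, \tag{16}$$
where $F[\cdot,\cdot]$ is the divided difference. In the first sum,
$$\sum_k\partial_kX_k=-2S+2\sum_{k,t}J_{k,t}K_tJ_{k,t}+\mathrm i\sum_{k,t}[Y_{k,t},J_{k,t}], \tag{17}$$
and the middle term is $\approx0$. We split the second sum in (16) according to how many of $v_i,v_j$ lie in the range of $\Pi$. If neither does, the term vanishes.

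*Step 1: both lie in the range.* We have $0\le F[x,y]\le F'(x)+F'(y)$ and $F'\le(2\varrho/\delta)(F+2^{-\varrho})$. For a unit vector $v$, Corollary 4.2(i) and (15) give $\sum_k\|\Pi X_kv\|^2\le Ce^{-c\ell}$. Moreover $\sum_k\|Y_k\|^2\le C$. These terms therefore contribute at most
$$2\sum_iF'(\lambda_i)\sum_k\|\Pi X_kv_i\|\big(\|\Pi X_kv_i\|+\|Y_k\|\big)\le o(1)\operatorname{Tr}F(B)+N^C2^{-\varrho}.$$

*Step 2: exactly one lies in the range.* These terms add up to
$$2\Re\sum_iF(\lambda_i)\sum_k\langle(X_k+Y_k)v_i,\ R_iX_kv_i\rangle, \tag{18}$$
where $R_i$ equals $(\lambda_i-B)^{-1}$ on the range of $1-P-\Pi$ and vanishes on its complement. Fix an eigenpair $(\lambda,v)$ with $F(\lambda)>0$, and put $z=z(\lambda)$.

The sum of all reduced words of length $j$ in the $K_t$ is $p_j(S)$, where $p_0=1$, $p_1=x$, $p_2=x^2-d$ and $p_{j+1}=xp_j-Dp_{j-1}$ for $j\ge2$. The generating function is
$$\frac1{\lambda-x}=\frac1{z-1/z}\sum_{j\ge0}z^{-j}p_j(x).$$
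It converges uniformly for $|x|\le2\sqrt D+\delta$ and $2\sqrt D+2\delta\le\lambda\le d$. Truncate it at a fixed degree to obtain a polynomial $h$ with error at most $\varepsilon_0$.

For $V=V_k$ or $V_k'$, (11) and (12) give $PS^jV\approx0$ for bounded $j$. Since $\Pi V$ is small, $\|(R_i-h(S))V\|\le C\varepsilon_0+o(1)$. By (15) we may replace $R_i$ by $h(S)$ in the inner sum of (18). The cost is $C\varepsilon_0+o(1)$, with $C$ independent of $\varepsilon_0$.

Cancel repeated letters at the ends of words and apply Proposition 3.3(a). This gives
$$V_k^*p_j(S)V_k\approx\delta_{j0},\qquad V_k^*p_j(S)V_k'\approx\delta_{j1},\qquad V_k'^*p_j(S)V_k'\approx\delta_{j0}.$$
In the last relation a word $K_sK_t$ with $s\ne t$ can cancel completely, but it then pairs two different sites and contributes zero. By (15),
$$\sum_k\langle X_kv,h(S)X_kv\rangle=\frac{2d-2\lambda/z}{z-1/z}+o(1)=\frac{2D}z+o(1). \tag{19}$$

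*Step 3: the terms containing $Y$.* These express the dependence of the symbols on the mask. We claim that
$$\sum_{k,t}\langle v,[Y_{k,t},J_{k,t}]v\rangle=o(1),\qquad\sum_k\langle Y_kv,h(S)X_kv\rangle=o(1). \tag{20}$$
Each is a sum over $t$ of boundedly many terms, with bounded coefficients, of the form
$$\mathcal I=\sum_k\langle v,Y_{k,s}WJ_{k,t}y\rangle$$
or its conjugate. Here $W$ is reduced, $y$ is $P_tv$ or $K_tv$, and each $s$ occurs boundedly often.

Since $U_sK_s=\Theta_sU_s$, a leftmost letter $K_s$ of $W$ can be absorbed into the matrices in (14). So assume that there is none. Let $e_{k,\alpha}$ be the site vectors in the chart of $t$. Then
$$|\mathcal I|\le C\|P_sv\|\max_{\pm,\alpha}\Big\|\sum_k\big(\mu(k)u_s(k)\big)^\pm y(k,\alpha)\,\zeta_k\Big\|,\qquad\zeta_k=\chi_\cdot(\pm k)\,U_sWe_{k,\alpha}. \tag{21}$$

If $W$ is nonempty, the Gram matrix of the $\zeta_k$ has norm at most $1+N^{4/5}$ by Proposition 3.3(b). The norm in (21) is then at most $CN^{-1/10}\|P_tv\|$.

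Let $W$ be empty. If $s\ne t$, restrict the sum to one common block, on which $k_s=k_t+j$ with $j\ne0$. If $s=t$, keep the whole sum and put $j=0$. Then
$$\zeta_k=N^{-1/2}\mu(k+j)^{\sigma_\alpha}\chi_\cdot\big(\pm k+\sigma_\alpha(k+j)\big)\otimes\mathsf e_\alpha .$$
If the sign equals $\sigma_\alpha$, each $\zeta_k$ is orthogonal to all but at most four of the $\zeta_{k'}$. The norm is then at most $CN^{-1/2}\|P_tv\|$.

For the other sign all the $\zeta_k$ are parallel. The norm equals $|\langle\xi,y\rangle|$, where, in the chart of $t$ and on the range of summation,
$$\xi(k,\alpha)=u_s(k)^{\sigma_\alpha}\big(\mu(k)/\mu(k+j)\big)^{\sigma_\alpha}.$$
For $s=t$ this is a vector of $\mathbf f$. For $s\ne t$ it is $(-j)$-twisted in the chart of $s$. Since $v=\Pi v$, Corollary 4.2(ii) and (iii) give $\sum_t|\langle\xi,y\rangle|^2=o(1)$.

In all cases (20) follows from the Cauchy–Schwarz inequality and $\sum_t\|P_tv\|^2=d$.

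*Step 4: conclusion.* By (17)–(20), the coefficient of $F(\lambda)$ in $\Delta$ is
$$-2\lambda+4D/z+O(\varepsilon_0)+o(1)=-2\sqrt{\lambda^2-4D}+O(\varepsilon_0)+o(1).$$
For small $\varepsilon_0$ we obtain $\Delta\le-c\operatorname{Tr}F(B)+N^C2^{-\varrho}$ on $\mathcal E$. Everywhere $|\Delta|\le N^CC^\varrho$, and $\mathbb P(\mathcal E^c)\le\exp(-c(\ln N)^{3/2})$. Thus $\mathbb E\Delta=0$ implies
$$\mathbb E\big[1_{\mathcal E}\operatorname{Tr}F(B)\big]\le e^{-c\varrho}.$$
An eigenvalue above $2\sqrt D+3\delta$ forces $\operatorname{Tr}F(B)\ge1$, so Markov's inequality completes the proof. ∎

## 5. Convergence rate

### 5.1. Coupling between block amplitudes and the bulk

Let $\mathbf d$ be a family of deterministic orthonormal bases of the spaces $(E\cap\mathcal H_t)\ominus E_t$. Its vectors are flat. In this section $\Xi_j$ refers to the family $\xi=\mathbf{Kd}$, and functions of $B$ are extended by zero on $E$.

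Let $\rho$ be the semicircle law on $[-2\sqrt D,2\sqrt D]$. For $\lambda>2\sqrt D$ and $z=z(\lambda)$,
$$\int\frac{\mathrm d\rho(x)}{\lambda-x}=\frac1z,\qquad\int\frac{\mathrm d\rho(x)}{(\lambda-x)^2}=\frac1{z^2-D}. \tag{22}$$

**Proposition 5.1.** *We have $\mathbf{Kd}\approx\mathbf b'$ for a family $\mathbf b'$ whose vectors in $\mathcal H_t$ have color $t$. Moreover $\mathbf d_t^*K_t\mathbf d_t\approx0$ and $\mathbf d_t^*K_t'\mathbf d_t\approx0$. For every fixed polynomial $h$,*
$$\Xi_0^*\,h(B)\,\Xi_0\approx\int h\,\mathrm d\rho. \tag{23}$$

*Proof.* Proposition 3.2 gives $\mathbf{Kd}=\mathbf f\mathbf c'+\mathbf b'$. By (13) and Proposition 3.3(a),
$$\mathbf c'\approx\mathbf f^*\mathbf{Kd}=\mathbf b^*\mathbf d\approx0 .$$
Hence $\mathbf{Kd}\approx\mathbf b'$ and $\mathbf d^*\mathbf{Kd}\approx0$. The same argument applies to $K_t'$.

In particular $\xi$ is free. The columns of $\Xi_{-1}$ lie in $E$, so (11) gives
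$$\Xi_j\approx s_j(B)\Xi_0,\qquad s_0=1,\quad s_1=x,\quad s_{j+1}=xs_j-Ds_{j-1}. \tag{24}$$
The $s_j$ are the orthogonal polynomials of $\rho$. By (12), $\Xi_0^*\Xi_j\approx\xi^*(\mathbf{KM})^j\xi$. This is the identity for $j=0$. For $j\ge1$ it equals $\mathbf d^*\mathbf M(\mathbf{KM})^{j-1}\xi\approx0$. So (23) holds for every $s_j$, and hence for $h$. ∎

For $v\in\mathcal H$ put
$$v^\perp=v-Pv,\qquad a=\mathbf d^*\Sigma^*v,\qquad y_t=(P_t-\pi_t)v .$$
Then $y=\mathbf da+\Sigma^*v^\perp$, and
$$\|y\|^2=\|a\|^2+d\|v^\perp\|^2,\qquad\|a\|^2=\Big\langle Pv,\Big(d-\sum_t\pi_t\Big)Pv\Big\rangle. \tag{25}$$
The space $E_t$ is invariant under $K_t^0$. Therefore
$$\langle v,(d-S^0)v\rangle\ge\sum_t\langle y_t,(1-K_t^0)y_t\rangle, \tag{26}$$
with equality if every $\pi_tv$ is a multiple of $(f^t,\bar f^t,0,0)$. For the smoothed reflections, Proposition 5.1 gives
$$\langle y,(1-\mathbf K)y\rangle=(1+o(1))\|a\|^2+\langle v^\perp,(d-B)v^\perp\rangle-2\Re\langle v^\perp,\Xi_0a\rangle. \tag{27}$$

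**Proposition 5.2.** *Fix a small $\delta>0$. With high probability, for all $v=(g,\bar g,0,0)$ and all $\lambda\in[2\sqrt D+\delta,d]$,*
$$4Q(g)\ge\Big(1-\frac1{z(\lambda)}-\delta\Big)\|a\|^2+(d-\lambda)\|v^\perp\|^2. \tag{28}$$

*Proof.* The vector $y$ lies in the first two components. By (7), (8) and (26),
$$4Q(g)\ge\langle y,(1-\mathbf K)y\rangle-3r\|y\|^2 .$$
Put $\lambda'=\lambda-3dr$. By (25) and (27), the right side equals
$$(1-3r+o(1))\|a\|^2+(d-\lambda)\|v^\perp\|^2+\langle v^\perp,(\lambda'-B)v^\perp\rangle-2\Re\langle v^\perp,\Xi_0a\rangle .$$
For small $r$ we have $\lambda'\ge2\sqrt D+\delta/2$. By Theorem 4.3 we may assume $B\le2\sqrt D+\delta/4$. The last two terms are then at least $-\langle\Xi_0a,(\lambda'-B)^{-1}\Xi_0a\rangle$.

Approximate $(\lambda'-x)^{-1}$ by polynomials on $[-d,2\sqrt D+\delta/4]$, uniformly in $\lambda'$. By (22) and (23), this lower bound is $-(1/z(\lambda')+o(1))\|a\|^2$. Now take $r$ small in terms of $\delta$. ∎

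### 5.2. At least half overlap

**Theorem 5.3.** *Suppose that (3) holds and $\tau\le m/2$. With high probability,*
$$Q(g)\ge c\sum_t\min_{c_t\in\mathbb C}\|g^t-c_tf^t\|^2\quad\text{for all }g. \tag{29}$$
*If (2) holds, then with high probability $c/q^2\le1-\gamma^2\le C/q^2$.*

*Proof.* Every pixel lies in at least four windows. Apply Proposition 3.1 with $d=4$, and (28) with any fixed $\lambda\in(2\sqrt3,4)$. By (25), the right side of (28) is at least $c\|y\|^2$. This is (29).

Assume (2), and let $c_t$ be the minimizers in (29). Adjacent windows share at least half of their pixels. Hence
$$m^2\sum_{s,t\text{ adjacent}}|c_s-c_t|^2\le CQ(g).$$
Let $c_*$ be the average of the $c_t$. The Poincaré inequality on $\mathbb Z_q^2$ and (29) give
$$\sum_t\|g^t-c_*f^t\|^2\le Cq^2Q(g).$$
Under the constraint in (4), the left side is at least $\sum_t\|g^t\|^2$. This proves the lower bound.

The upper bound uses a slowly varying test function, as in [7]. Take $g(x)=f(x)(\cos(2\pi x_1/n)-c_1)$, with the real constant $c_1$ fixed by the constraint. The real multiplier varies by $O(1/q)$ on each window. So $Q(g)\le Cn^2/q^2$, while $\|g\|^2\ge cn^2$. ∎

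### 5.3. The exact rate

**Theorem 5.4.** *Let $\tau=m/p$ with an integer $p\ge2$, and suppose that (3) holds. Put $d=p^2$ and $\nu=d-\lambda_2(\Gamma)$, and let $\mathcal G$ be given by (6). For every $\varepsilon>0$, with high probability,*
$$(1-\varepsilon)\,\mathcal G\le1-\gamma^2\le(1+\varepsilon)\frac\nu{2d}.$$
*If $L=m$, then also $1-\gamma^2\le(1+\varepsilon)\,\mathcal G$.*

*Proof.* If $L=m$ we use the scan itself as the cover. Otherwise we lift by Proposition 3.1, which multiplies all the quadratic quantities below by the same factor.

Consider the real square matrix $A$ with entries $A_{bt}=1_{b\subset\mathcal M^t}\|f_b\|/\|f^t\|$. We have $\Gamma=A^\top A$, while $\sum_t\pi_t$ acts on the block amplitudes of each component as $AA^\top$. By (25),
$$\|a\|^2\ge\nu\|Pv\|^2\quad\text{if }v=(g,\bar g,0,0)\text{ and }g\perp f. \tag{30}$$
Equality holds for some nonzero real combination $g_0\perp f$ of the $f_b$. We will also use the identity
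$$d-\lambda=(D-z)(1-1/z),\qquad z=z(\lambda). \tag{31}$$

*Lower bound.* Let $g$ be a minimizer in (4), and put $\lambda=d-2d(1-\gamma^2)$. Then $4Q(g)=(d-\lambda)\|v\|^2$. If $\lambda\le2\sqrt D+2\delta$, the bound follows for small $\delta$, because $2d\,\mathcal G\le d-2\sqrt D$.

Otherwise, (28) at the point $2\sqrt D+\delta$ shows that $Pv\ne0$. Then (28) at the point $\lambda$ and (30) give $d-\lambda\ge(1-1/z-\delta)\nu$. Since $1-1/z>1/3$, (31) yields
$$D-z\ge(1-3\delta)\nu\ge(1-3\delta)(D-z_*).$$
As a function of $D-z\in[0,D-\sqrt D]$, the quantity $d-\lambda$ is increasing, concave and zero at the origin. Hence $1-\gamma^2\ge(1-3\delta)\mathcal G$.

*Upper bounds.* Let $v_0=(g_0,\bar g_0,0,0)$, normalized so that $\|a\|=1$. For a real polynomial $h$, put $v=v_0+h(B)\Xi_0a$. Equality holds in (26). By (23) and (27),
$$\|v\|^2=\frac1\nu+\int h^2\,\mathrm d\rho+o(1),\qquad\langle y,(1-\mathbf K)y\rangle=1+\int\big((d-x)h^2-2h\big)\,\mathrm d\rho+o(1). \tag{32}$$

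We must pass from $K_t$ back to $K_t^0$. By (24), up to an error $\approx0$, each $y_t$ is a combination of at most $C_h$ vectors $P_tW\mathbf d_sa_s$, with coefficients at most $C_h$. Here either $W$ is empty and $s=t$, or $W$ is reduced with rightmost letter $K_s$. Each $s$ occurs at most $C_h$ times, and $C_h$ does not depend on $r$.

Let $\Psi_t=K_t'+\beta_tP_t\ge0$. Since $K_t\Psi_tK_t=\Psi_t$, a leftmost letter $K_t$ of $W$ may be deleted in $W^*\Psi_tW$. Propositions 3.3(a) and 5.1 then give
$$\mathbf d_s^*W^*\Psi_tW\mathbf d_s\le r+o(1).$$
Thus $\sum_t\langle y_t,\Psi_ty_t\rangle\le C_hr+o(1)$. By (8), replacing $K_t$ by $K_t^0$ in (32) costs at most $C_h\sqrt r+o(1)$. This is arbitrarily small when $r$ is chosen after $h$.

The choice $h=0$ is admissible in (4) for every $L$. It gives $1-\gamma^2\le(1+\varepsilon)\nu/(2d)$.

Now let $L=m$. Then $S^0=S'\oplus(-S')$, and the two summands are conjugate by $\operatorname{diag}(1,-1)$. The operator $S'$ is the complexification of its restriction to the vectors $(g,\bar g)$. Hence $2d(1-\gamma^2)$ is the least eigenvalue of $d-S^0$ on the complement of the four vectors $f^{\sigma_\alpha}\otimes\mathsf e_\alpha$. Our $v$ lies in this complement.

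Take $z=\max\{D-\nu,\sqrt D+\delta\}$ and $\lambda=z+D/z$. Let $h$ approximate $(\lambda-x)^{-1}$ on the support of $\rho$. For a given accuracy, its degree and coefficients can be bounded independently of $\nu$. By (22) and (32), the Rayleigh quotient of $v$ is, up to an arbitrarily small relative error,
$$\frac{1-1/z+(d-\lambda)I}{1/\nu+I},\qquad I=\frac1{z^2-D}.$$
If $z=D-\nu$, this equals $d-\lambda=2d\,\mathcal G$ by (31). Otherwise $z_*\le z=\sqrt D+\delta$, and the quotient is at most $d-\lambda+1/I\le(1+C\delta)\,2d\,\mathcal G$. ∎

**Corollary 5.5.** *Let $|f|$ be constant.*

(a) *For $\tau=m/2$, $L=m$ and fixed $q$, we have in probability*
$$1-\gamma^2\longrightarrow\begin{cases}\sin^2(\pi/12),&2\le q\le5,\\[4pt] \dfrac{\sin^2(\pi/q)\cos(2\pi/q)}{1+2\cos(2\pi/q)},&q\ge6.\end{cases}$$

(b) *For $\tau=m/p$ and any $L$, as $m,q\to\infty$, with probability tending to one,*
$$\frac{\pi^2}6\Big(1-\frac2{p^2}\Big)-o(1)\le\frac{n^2}{m^2}\,(1-\gamma^2)\le\frac{\pi^2}6\Big(1-\frac1{p^2}\Big)+o(1).$$
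*The lower bound is attained when $L=m$.*

*Proof.* The matrix $\Gamma$ is a convolution on $\mathbb Z_q^2$. Its eigenvalues are $\varphi(i)\varphi(j)$, where $\varphi(0)=p$ and
$$\varphi(j)=\frac{\sin^2(\pi pj/q)}{p\sin^2(\pi j/q)}.$$
For $p=2$ this gives $\lambda_2(\Gamma)-1=1+2\cos(2\pi/q)$, which exceeds $\sqrt3$ exactly when $q\ge6$. For $q\to\infty$ it gives $\nu\sim\pi^2Dm^2/(3n^2)$, while $\mathcal G\sim\nu(d-2)/(2dD)$. Now apply Theorem 5.4. ∎

## 6. Conclusion and discussion

We have shown that the minimalist scheme of [7] has the least overlap among raster scans whose spectral gap survives refinement of the resolution (Theorems 2.2 and 5.3). The obstruction below 50% is the singly illuminated center of each window. It carries perturbations that hide in rare frequency patches where the diffracted field is almost real.

We have also computed the gap in terms of the overlap matrix (Theorem 5.4). In the limit, and without oversampling, it depends on the object only through the energies of its blocks. For the minimalist scheme, an object of constant modulus and large $q$, it lies asymptotically between $\pi^2/(3q^2)$ and $\pi^2/(2q^2)$ for every detector grid. Without oversampling, passing from 50% to 75% overlap quadruples the data and multiplies the gap by only $7/4$.

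These results are asymptotic, and they concern the local rate rather than the size of the basin of attraction. The decay in Theorem 2.2 is slow, so it need not be visible at moderate mask sizes. Two questions are left open. We have not proved a matching lower bound below 50% overlap, and for oversampled patterns we have bracketed the constant without determining it.

## Appendix A. Estimates for short words

**Proposition A.1.** *Let $H(w)=\sum_k\mu(k)h(k)\chi_w(k)$ with a deterministic $h=O(N^{-1/2})$. Let $\Psi(x,y)$ be a smooth function on $\mathbb C^2$ whose derivatives of order $i\ge0$ are bounded by $C^{i+1}i!\,(1+|x|+|y|)$. Then*
$$\theta=\frac1N\sum_w\omega_w^\iota\,\Psi\big(G_t(w),H(w)\big)\chi_w(j)$$
*is good if $\iota=\pm1$. It is also good if $\iota=0$ and both $\Psi$ and $\nabla\Psi$ have mean zero at $(G_t(w),H(w))$.*

*Proof.* By the chain rule, $\partial_I\theta$ is a sum of $4^{|I|}$ terms. Each is a factor of modulus at most $(CN^{-1/2})^{|I|}$ times an expression $\theta'$ of the same form. In $\theta'$, the index $j$ is shifted and $\Psi$ is replaced by a derivative $\Psi'$ of order $|I|$.

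The map from the phases to $(G_t,H)\in\ell^2(\mathbb G)^2$ is $C$-Lipschitz. So
$$|\nabla\theta'|^2\le CN^{-2}\sum_w|\nabla\Psi'(G_t(w),H(w))|^2 .$$
Proposition 2.1(a), applied to $G_t(w)$, $H(w)$ and $\theta'$, gives
$$\|\theta'-\mathbb E\theta'\|_{\ln N}\le(\ln N)^{C(|I|+1)}N^{-1/2}.$$

By stationarity, $\mathbb E\theta'=\mathbb E\Psi'\cdot N^{-1}\sum_w\omega_w^\iota\chi_w(j')$. For $|I|\le1$ this is $O(N^{-1/2})$ under either hypothesis. For $|I|\ge2$ the bound $(\ln N)^{C(|I|+1)}$ suffices, because $|I|/2\ge1/2+|I|/4$. ∎

*Proof of Proposition 3.2.* The entry of $K_t$ between $(k,\alpha)$ and $(k',\alpha')$ is
$$\mu(k)^{-\sigma_\alpha}\Big[\frac1N\sum_w\Theta_{\alpha\alpha'}(w)\chi_w(\sigma_{\alpha'}k'-\sigma_\alpha k)\Big]\mu(k')^{\sigma_{\alpha'}}.$$
Either $\Theta_{\alpha\alpha'}$ contains the chirp, or it is an even function of $G_t(w)$ with mean zero. In both cases Proposition A.1 applies.

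Let $\xi$ be $j$-twisted and supported in the component $\alpha'$. Then $U_t\xi=N^{-1/2}(\chi_w(-j)H(w))^{\sigma_{\alpha'}}$ in that component, with $H$ as in Proposition A.1. So
$$(K_t\xi)(k,\alpha)=\mu(k)^{-\sigma_\alpha}\frac1N\sum_w\Theta_{\alpha\alpha'}(w)H(w)^{\sigma_{\alpha'}}\chi_w(-\sigma_\alpha k-\sigma_{\alpha'}j).$$
If the chirp is present, the average is good.

Otherwise let $\Psi=\Theta_{\alpha\alpha'}(G)H^{\sigma_{\alpha'}}$. A common rotation of $G$ and $H$ by an angle $\vartheta$ preserves their law and multiplies $\Psi$ by $e^{\mathrm i\sigma_\alpha\vartheta}$. Hence $\Psi$ and its Wirtinger derivative in $G^{-\sigma_\alpha}$ have mean zero. So do its derivatives in $H$ and $\bar H$, since $\mathbb ET=0$.

Let $c_1$ be the mean of the remaining derivative. Proposition A.1 applies to $\Psi-c_1G^{\sigma_\alpha}$. The subtracted term contributes
$$c_1\,u_t(k')^{\sigma_\alpha}\big(\mu(k')/\mu(k)\big)^{\sigma_\alpha},\qquad k'=k+\sigma_\alpha\sigma_{\alpha'}j .$$
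This vector is $(\pm j)$-twisted, and it lies in $E_t$ when $j=0$. The proof for $K_t'$ is the same. ∎

**Proposition A.2.** *Let $a,b\le10\ell$ and*
$$Z=\sum_{k_1,\dots,k_a\in\mathbb G}\ \prod_{i=1}^a\prod_{j\in\mathcal J_i}\mu(k_i+j)^{n_{ij}}\ \prod_{l=1}^b\theta_l(k_1,\dots,k_a).$$
*Here the $\theta_l$ are good, the $n_{ij}$ are nonzero integers, and the sets $\mathcal J_i\subset\mathbb G$ have between one and four elements. Let $a_1$ be the number of $i$ with $|\mathcal J_i|=1$. Then*
$$|Z|\le N^{(a-b)/2+a_1/4+1/30}$$
*outside an event of probability at most $\exp(-c(\ln N)^{3/2})$.*

*Proof.* Let $\varrho=2\lceil\sqrt{\ln N}\rceil$ and expand $\mathbb E|Z|^\varrho$. There are $\varrho a$ summation variables and $\varrho b$ good factors. Join two variables if their sets $k+\mathcal J$ meet, and choose a spanning forest of this graph.

There are at most $(\varrho a)^{\varrho a}$ forests. A forest with $x$ isolated vertices has at most $(\varrho a+x)/2$ components. It therefore accounts for at most $16^{\varrho a}N^{(\varrho a+x)/2}$ terms.

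For such a term, let $I$ be the union of the sets belonging to the isolated variables. Then $2x-\varrho a_1\le|I|\le4\varrho a$. Every pixel of $I$ has a nonzero exponent in the total monomial.

Integrate by parts once in each phase of $I$. The term is then bounded by $\mathbb E|\partial_I\prod\theta|$. Both $|I|$ and $\varrho b$ are at most $\ln N$. So Leibniz's rule, Hölder's inequality and (9) bound the term by
$$(\ln N)^{C\varrho\ell}N^{-\varrho b/2-|I|/4}.$$
The powers of $N^x$ cancel on summation, which gives
$$\|Z\|_\varrho\le(\ln N)^{C\ell}N^{(a-b)/2+a_1/4}.$$
Since $(\ln N)^{C\ell}=N^{o(1)}$, Markov's inequality completes the proof. ∎

*Proof of Proposition 3.3.* Expand the products in the site basis, and fix the block and component of every summation site. This gives at most $C^\ell$ sums. Block indicators are absorbed into the good factors, and the phases at fixed sites factor out. By Proposition 3.2 and (C2), each sum has $b=a+1$ good factors. It remains to examine its monomials.

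In (a), a site between two different colors carries $\mu(k)^\sigma\mu(k+j_0)^{-\sigma}$ with $j_0\ne0$. A twisted vector on the left adds $\mu(k+j_1)^{-\sigma}$ with $j_1\ne0$. One on the right adds $\mu(k+j_0+j_2)^\sigma$ with $j_2\ne0$. Neither can cancel the phase at $k$ or at $k+j_0$, so $|\mathcal J|\ge2$. A summation site next to a flat vector has $|\mathcal J|\ge1$, and there is at most one such site. Thus $a_1\le1$, and Proposition A.2 gives the bound $C^\ell N^{-1/4+1/30}\le N^{-1/5}$.

In (b), the operator $U_s^*\chi_\cdot(j)U_s$ joins $k$ only to $k'=k-\sigma j\ne k$. These two sites form one summation variable. It carries
$$\mu(k+j_1)^\sigma\mu(k)^{-\sigma}\mu(k')^\sigma\mu(k'+j_2)^{-\sigma},\qquad j_1,j_2\ne0 .$$
The phases at $k$ and $k'$ cannot cancel. So $a_1=0$, and Proposition A.2 applies again. ∎
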